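# Scheduling With and Without Barriers: Tight Trade-offs Between Synchronous and Asynchronous Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MBSP model of Papp, Böhnlein and Yzelman, a schedule of a weighted DAG on $P$ processors with limited caches has both a synchronous and an asynchronous cost. We ask whether a single schedule can be nearly optimal for both. Assuming that barriers themselves are free ($L=0$), we prove that every instance has a schedule within a factor $\alpha$ of the asynchronous optimum and a factor $\beta$ of the synchronous optimum if and only if $\alpha\beta\ge P$. The best simultaneous guarantee is thus exactly $\sqrt P$. If the positive operation costs differ by at most a factor $\Delta$, it becomes $\Theta(\sqrt{\min\{P,\log 2\Delta\}})$.

We also study the classical case of free communication, unlimited memory and no recomputation. Here the worst-case ratio of the two optima lies between $P/2$ and $(P+1)/2$, and the best simultaneous guarantee is $\sqrt P/2+O(1)$.

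## 1 Introduction

A parallel computation is often planned before we know how it will be run. One runtime may separate the phases of the computation by global barriers, while another lets each processor continue as soon as its inputs arrive. When a good schedule is expensive to find, we would like to find it once and use it in both environments.

The MBSP model [1] makes this goal precise, since it evaluates the same schedule by a synchronous and an asynchronous cost function. Its authors show that optimizing one cost can harm the other. An asynchronous optimum can lose a factor $P/2-\varepsilon$ in synchronous cost, and a synchronous optimum can lose a factor $4/3-\varepsilon$ in asynchronous cost. However, these examples only show that a particular optimal schedule is a poor choice. They leave open the possibility that some other schedule is always good for both costs.

Our main goal is to determine how good such a compromise can be. As in [1], we compare the costs with synchronization parameter $L=0$. We prove that factors $\alpha$ and $\beta$ can always be achieved together exactly when $\alpha\beta\ge P$. In the worst case, therefore, nothing improves on taking the better of the two optimal schedules. The endpoints of this curve raise both factors from [1] to $P-\varepsilon$, which is best possible.

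We then examine what causes the conflict. Our construction uses operation costs of very different magnitudes, and we show that this is necessary. It also uses a tight cache and expensive I/O. In the classical setting, which has neither of these and no recomputation, the worst-case factors only drop by about one half. In particular, a DAG with perfect speedup $P$ can be limited to speedup $2+\varepsilon$ by barriers that cost nothing.

| Setting (always $L=0$) | Worst ratio of the two optima | Best simultaneous factor |
|---|---|---|
| General MBSP | $P$ | $\sqrt P$ |
| Positive costs within a factor $\Delta$ | $\Theta(\min\{P,\log 2\Delta\})$ | $\Theta(\sqrt{\min\{P,\log 2\Delta\}})$ |
| $g=0$, $r=\infty$, no recomputation | between $\frac P2$ and $\frac{P+1}2$ | between $\frac{\sqrt P-1}2$ and $\frac{\sqrt P}2+3$ |

*Table 1: Summary of the results.*

**Paper organization.** Section 2 reviews earlier work and Section 3 recalls the model. Section 4 proves the main theorem. Section 5 presents the results for bounded cost ratios and for the classical setting, with full proofs in Appendix A.

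## 2 Related Work

MBSP combines the BSP model [2] with the red-blue pebble game [3], and extends the multiprocessor pebble game of [4] to weighted DAGs. The two examples mentioned above are Lemmas 5.3 and 5.4 of [1].

The closest comparison of the two optimum *values* is due to Papp, Anegg and Yzelman [5]. For unit weights and $L=0$, they bound the ratio between BSP and its asynchronous counterparts by $2$. With work weights and free communication, they show that barriers can cost a factor $2-\varepsilon$ (Proposition 5). To our knowledge, no larger gap has been shown for that setting, and simultaneous guarantees for the two costs have not been studied. Salamon and Galpin [6] consider the related slowdown from making a task graph levelled or series-parallel on unboundedly many processors.

Several of our tools come from earlier work. Chains of geometrically decreasing task lengths, and the recursive splitting of a schedule at its midpoint, were used by Augustine, Banerjee and Irani [7] for strip packing with precedence constraints. Gadgets that offer a choice between loading and recomputing a value appear in [1, 4]. Stein and Wein [8] spliced two optimal schedules to approximate makespan and total weighted completion time together, and we use a similar splicing in Theorem 5.4. The main new ingredient in Section 4 is a gadget in which the choice between loading and recomputing is irreversible, so that splicing cannot help.

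## 3 Model definition

### 3.1 Instances and schedules

We use the model of [1]. An instance consists of a DAG with compute weights $\omega(v)\ge0$ and memory weights $\mu(v)\ge0$, a number of processors $P$, a cache size $r$, and parameters $g,L\ge0$. Each processor has a private cache, whose contents must always have total memory weight at most $r$. All processors share an unlimited slow memory.

Initially the caches are empty and the sources are in slow memory. At the end, all sinks must be in slow memory. A processor can take four kinds of steps:

- *load* a node $v$ from slow memory into its cache, at cost $g\mu(v)$;
- *save* a node $v$ from its cache to slow memory, at cost $g\mu(v)$;
- *compute* a non-source node $v$ whose parents are all in its cache, adding $v$ to the cache at cost $\omega(v)$;
- *delete* a node from its cache, at no cost.

A node may be computed several times. A schedule is a sequence of supersteps. In each superstep, the processors first compute and delete, then save, then delete, and finally load.

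### 3.2 The two costs

The synchronous cost of a superstep is $L$ plus the maximal compute cost, the maximal save cost and the maximal load cost of a processor in it. The *synchronous cost* $B(S)$ of a schedule $S$ is the sum of these over all supersteps.

In the asynchronous execution, each processor performs its steps in order and as early as possible, except that a load of $v$ cannot start before time $\Gamma(v)$. For a source, $\Gamma(v)=0$. Otherwise, $\Gamma(v)$ is the earliest finishing time of a save of $v$ within the first superstep that saves $v$. We write $\gamma(\tau)$ for the finishing time of step $\tau$. The *asynchronous cost* $A(S)$ is the largest finishing time.

Let $A^*$ and $B^*$ be the two optima. For $\alpha,\beta\ge1$, we call $S$ an **$(\alpha,\beta)$-schedule** if
$$A(S)\le\alpha A^*\qquad\text{and}\qquad B(S)\le\beta B^*.$$
We assume $L=0$ unless stated otherwise, and ignore the trivial case $A^*=0$. Logarithms are to base $2$.

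Every schedule satisfies
$$A(S)\le B(S)\le P\cdot A(S). \tag{1}$$
Indeed, waiting for the end of each phase can only delay a step. Moreover, $B(S)$ is at most the total cost of all steps, and each processor contributes at most $A(S)$ to this total.

**Lemma 3.1.** *Suppose that an instance has a schedule $S$ with $A(S)=A^*$ and $B(S)\le R\cdot A^*$. Then it has an $(\alpha,\beta)$-schedule whenever $\alpha\beta\ge R$.*

*Proof.* If $B^*\le\alpha A^*$, then a synchronous optimum is an $(\alpha,1)$-schedule by (1). Otherwise $B(S)\le RA^*<(R/\alpha)B^*\le\beta B^*$, so $S$ is a $(1,\beta)$-schedule. ∎

## 4 One schedule for both costs

By (1), Lemma 3.1 always applies with $R=P$. Our main result is that no better guarantee is possible for any pair $(\alpha,\beta)$.

**Theorem 4.1.** *Let $\alpha,\beta\ge1$. Every MBSP instance with $P$ processors and $L=0$ has an $(\alpha,\beta)$-schedule if and only if $\alpha\beta\ge P$. For $\alpha\beta<P$, there is a counterexample with in-degree at most $3$.*

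### 4.1 The construction

Our gadget is a chain that repeatedly needs two values $a$ and $b$. There is not enough room to keep both between uses. Restoring $a$ takes a long computation, while restoring $b$ takes a very short load, and hence a new superstep.

Fix $\lambda\ge1$, an integer $m\ge2$ and $0<\eta\le1/4$. Let $g=\lambda$ and $r=10+\eta$. The gadget is given in Table 2.

| Node | Parents | $\mu$ | $\omega$ |
|---|---|---|---|
| $y$ | none | $2\eta$ | $0$ |
| $q$ | $y$ | $8$ | $0$ |
| $a'$, $b'$ | $q$ | $1$ each | $0$ |
| $a$ | $a'$ | $1+\eta$ | $(\lambda-1)/m$ |
| $b$ | $b'$, $y$ | $1+\eta$ | $0$ |
| $u_j$, $1\le j\le m$ | $a$, $b$, and $x_{j-1}$ if $j>1$ | $3$ | $1/m$ |
| $w_j$, $1\le j<m$ | $u_j$ | $5$ | $0$ |
| $x_j$, $1\le j<m$ | $w_j$ | $3$ | $0$ |
| $z$ | $u_m$ | $0$ | $0$ |

*Table 2: The gadget of length $m$. Its chain is $u_1,w_1,x_1,u_2,\dots,u_m$.*

There are two natural ways to execute the gadget on one processor. Both first load $y$, compute $q$, delete $y$, compute $a'$ and $b'$, and delete $q$. Both delete each chain node once its child is computed, and finish by computing and saving $z$.

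- **Loading strategy.** Compute $a$ and delete $a'$, keeping $a$ and $b'$ from then on. For each $u_j$, load $y$, compute $b$, delete $y$, compute $u_j$, and delete $b$. The total cost is $1+(\lambda-1)/m+2(m+1)\eta g$.
- **Recomputing strategy.** Load $y$ once more, compute $b$, and delete $y$ and $b'$, keeping $a'$ and $b$ from then on. For each $u_j$, compute $a$, compute $u_j$, and delete $a$. This takes three supersteps, with two loads of $y$ and compute cost $\lambda$ in the last superstep.

In both strategies, the cache holds weight at most $10$ in the common prefix. It holds at most $9+2\eta$ when $u_j$ is computed, and $10+\eta$ when $w_j$ or $x_j$ is computed. The other steps need less, so both strategies are valid.

### 4.2 Proof of the trade-off

The next lemma shows that the strategies cannot be usefully mixed: a schedule that is even slightly faster than $\lambda$ must perform all the loads.

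**Lemma 4.2.** *Let $S$ be a schedule, on any number of processors, of a DAG that has the gadget as a connected component. If $A(S)<\lambda$, then $S$ has at least $m$ supersteps of compute cost at least $1/m$.*

*Proof.* Saving or loading a node with $\mu\ge1$ costs at least $g=\lambda$, so $S$ never does this. Such a node can only enter a cache by being computed there.

Consider a computation of $u_m$, say on processor $p$. Going backwards along the chain, select for each chain node its last computation on $p$ before the selected computation of its child. Between the selected computations of $u_1$ and $u_m$, the cache of $p$ always holds a chain node. Since $3+8>r$, it never holds $q$ in this period. Hence $a'$ and $b'$ cannot enter the cache in this period.

For $1\le j<m$, let *bottleneck $j$* be the state of this cache right after the selected computation of $w_j$. It contains $u_j$ and $w_j$, which leaves room $2+\eta$. Since $u_{j+1}$ needs both $a$ and $b$, the bottleneck contains one of $a,a'$ and one of $b,b'$. These two nodes have weight at least $2$. Therefore:

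- the bottleneck contains exactly one of $a,a'$ and exactly one of $b,b'$;
- it does not contain both $a$ and $b$;
- it does not contain $y$.

Suppose that the last bottleneck contains $a'$. Then all bottlenecks contain $a'$, so none contains $a$. Thus $p$ computes $a$ before $u_1$, and again between bottleneck $j$ and $u_{j+1}$ for every $j<m$. Together with $u_1,\dots,u_m$, this takes time $(\lambda-1)+1=\lambda$, a contradiction.

The last bottleneck therefore contains $a$, and so also $b'$. Then all bottlenecks contain $b'$, and none contains $b$ or $y$. Hence $p$ loads $y$ between bottleneck $j$ and $u_{j+1}$ for every $j<m$. Loads form the last phase of a superstep, so the selected computations of $u_1,\dots,u_m$ lie in $m$ different supersteps. ∎

We now use gadgets of very different lengths, so that they can share few of these supersteps.

**Lemma 4.3.** *For any $\lambda\ge1$ and integers $1\le k\le P$ and $K,M\ge2$, there is an instance with*
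$$A^*\le1+\lambda/M\qquad\text{and}\qquad B^*\le\lambda+1/M$$
*in which every schedule satisfies $A(S)\ge\lambda$ or $B(S)\ge k(1-1/K)$.*

*Proof.* Take $k$ disjoint gadgets of lengths $m_i=MK^{i-1}$ for $i=1,\dots,k$, with $\eta=1/(4\lambda Mm_k)$. Give each gadget its own processor. The loading strategy yields $A^*\le1+(\lambda-1)/M+1/M$. The recomputing strategy, run in the same three supersteps on all processors, yields $B^*\le\lambda+4\eta g\le\lambda+1/M$.

Now let $A(S)<\lambda$, and sort the supersteps of $S$ by non-increasing cost. By Lemma 4.2, each of the first $m_i$ costs at least $1/m_i$. With $m_0=0$, we get
$$B(S)\ge\sum_{i=1}^k\frac{m_i-m_{i-1}}{m_i}\ge k\left(1-\frac1K\right).\qquad∎$$

*Proof of Theorem 4.1.* The case $\alpha\beta\ge P$ follows from (1) and Lemma 3.1. If $\alpha\beta<P$, choose $\lambda$ with $\alpha<\lambda<P/\beta$ and apply Lemma 4.3 with $k=P$. For large enough $K$ and $M$, we have $\alpha A^*<\lambda$ and $\beta B^*<P(1-1/K)$. Every schedule then violates one of the two requirements. ∎

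Taking $(\alpha,\beta)=(P-\varepsilon,1)$ and $(1,P-\varepsilon)$ gives the tight versions of the two examples in [1].

**Corollary 4.4.** *Let $L=0$, $P\ge2$ and $0<\varepsilon<1$. There is an instance in which every synchronous optimum has $A(S)>(P-\varepsilon)A^*$, and hence $B^*>(P-\varepsilon)A^*$. There is also an instance in which every asynchronous optimum has $B(S)>(P-\varepsilon)B^*$. By (1), none of these ratios can exceed $P$.*

The assumption $L=0$ is needed for any guarantee at all. Given $L>0$, $\alpha$ and $\beta$, take $P=k=1$ and $\lambda>\alpha$ in the construction. For large $M$, we have $\alpha A^*<\lambda$ and $B^*\le\lambda+1+3L$. Every schedule with $A(S)<\lambda$ has $B(S)\ge ML$, so no $(\alpha,\beta)$-schedule exists once $M$ is large enough.

## 5 Further Properties of the Trade-off

### 5.1 Bounded cost ratios

The costs in our construction span a range that is exponential in $P$. We show that this cannot be avoided. Let the *spread* of an instance be the ratio between the largest and the smallest positive value among all $\omega(v)$ and $g\mu(v)$.

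**Theorem 5.1.** *Let $L=0$, let the spread be at most $\Delta$, and let $S$ be a schedule with $N\ge1$ steps of positive cost. By dropping redundant saves and regrouping the remaining steps into supersteps, we can obtain a schedule $S'$ with $A(S')\le A(S)$ and*
$$B(S')\le\min\{\,3\lceil\log\Delta\rceil+6,\ \ 3\lceil\log N\rceil+1\,\}\cdot A(S).$$

**Corollary 5.2.** *Consider the instances with $P$ processors, $L=0$ and spread at most $\Delta$. The worst-case ratio $B^*/A^*$ is $\Theta(\min\{P,\log2\Delta\})$. The best $\alpha$ for which an $(\alpha,\alpha)$-schedule always exists is $\Theta(\sqrt{\min\{P,\log2\Delta\}})$.*

The proof uses the midpoint splitting of [7]. The steps running at the middle of the asynchronous execution form one superstep, and the two halves are handled recursively. Every processor keeps its order of steps, so the cache constraints remain satisfied.

### 5.2 Free communication and unlimited memory

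In the *classical setting*, we have $g=0$, $L=0$ and $r=\infty$, and each non-source node (*task*) is computed exactly once. Both optima are taken over such schedules. Then $A^*$ is the optimal makespan for $P|\mathrm{prec}|C_{\max}$. Let $W$ denote the total weight of the tasks.

Barriers now seem much less harmful, since we can avoid them by placing dependent tasks on one processor. Nonetheless, the gap between the optima remains linear in $P$.

**Theorem 5.3.** *In the classical setting:*

*(a) Any schedule $S$ can be turned into a schedule $S'$ with $B(S')\le(W+A(S))/2$. In particular, $B^*\le\frac{P+1}2A^*$.*

*(b) For any $\varepsilon>0$, there is a DAG with $W=P$ and $A^*=1$ on which every schedule has $B(S)\ge P/2-\varepsilon$. This lower bound holds even with recomputation and any number of processors.*

The upper bound runs a longest task beside a carefully chosen sequence of shorter ones, and then recurses. The lower bound uses a DAG in which no superstep can do much better than this.

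**Theorem 5.4.** *Let $\alpha,\beta\ge1$, and consider the classical setting with $P$ processors.*

*(a) If $\alpha>3$ and $(\alpha-3)(\beta-1)\ge P/4$, then every instance has an $(\alpha,\beta)$-schedule.*

*(b) If $(\alpha+\frac12)(\beta+\frac12)\le P/4$, then some instance has no $(\alpha,\beta)$-schedule.*

For large $\alpha$ and $\beta$, the threshold thus moves from $\alpha\beta=P$ to $\alpha\beta\approx P/4$. The reason is that intermediate results can now be moved freely. We can follow the synchronous optimum during its most productive period, and the asynchronous optimum elsewhere.

## 6 Conclusion

Even when barriers are free, a DAG need not have a schedule that is close to optimal both with and without them. The worst-case loss is exactly $\sqrt P$ in MBSP, and $\sqrt P/2+O(1)$ in the classical setting. On the positive side, the loss is only $O(\sqrt{\log2\Delta})$ for spread $\Delta$, however many processors there are.

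Our simultaneous guarantees are existence results, since they start from optimal schedules. We also leave open the additive gaps in the last row of Table 1, and whether Theorem 5.4(b) remains true when recomputation is allowed.

## A Proof details

### A.1 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Let $T=A(S)$, and record the time interval of every step in the asynchronous execution of $S$. Drop all saves of sources. For every other saved node $v$, keep only one save that attains $\Gamma(v)$ in its definition. The schedule remains valid.

For $j\ge1$, call the $2^{j-1}$ odd multiples of $T/2^j$ in $(0,T)$ the *points of level $j$*. Assign each step of positive cost to a point of smallest level in the interior of its interval. Assign each step $\tau$ of cost zero to the time $\gamma(\tau)$.

Suppose that $\tau$ precedes $\tau'$ on a processor, or that $\tau$ is a save and $\tau'$ loads the same node. Then $\tau$ ends no later than $\tau'$ starts. Hence the time assigned to $\tau$ is at most that assigned to $\tau'$, and it is strictly smaller unless both have cost zero.

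All positive-cost steps assigned to the same point now form one superstep; they lie on distinct processors. Each zero-cost step forms its own superstep. We order the supersteps by their assigned times, breaking ties among zero-cost steps by their order in $S$. This preserves the order on each processor and puts each save before the corresponding loads, so the result $S'$ is valid. Each node has at most one save, so induction along $S'$ shows that no finishing time increases. Thus $A(S')\le T$.

A step assigned to level $j$ has no multiple of $T/2^{j-1}$ in its interior, so it costs at most $T/2^{j-1}$. Each of the new supersteps costs at most three times its longest step. Hence every level contributes at most $3T$ to $B(S')$.

The steps on levels above $\lceil\log N\rceil$ cost at most $T/N$ each, and at most $T$ in total. This gives the bound in terms of $N$.

For the other bound, let $c_{\min}$ and $c_{\max}$ be the extreme positive step costs. Levels with $T/2^{j-1}<c_{\min}$ are unused. Levels with $T/2^{j-1}\ge c_{\max}$ have at most $2T/c_{\max}$ points altogether, so they contribute at most $6T$. At most $\lceil\log\Delta\rceil$ levels remain. ∎

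*Proof of Corollary 5.2.* The upper bounds follow from (1), Theorem 5.1 and Lemma 3.1.

For the lower bounds, let $k\le P$ be the largest integer with $k^32^{k+3}\le\Delta$. If there is no such $k\ge4$, then $\min\{P,\log2\Delta\}$ is bounded by a constant and the claim is trivial. Otherwise $k=\Theta(\min\{P,\log2\Delta\})$.

Use the instance of Lemma 4.3 with $K=2$, $M=k$ and $2\le\lambda\le k$. Its positive costs lie between $1/(2km_k)$ and $8\lambda$, so its spread is at most $k^32^{k+3}$. It also has $A^*\le2$.

With $\lambda=k$, the lemma and (1) give $B^*\ge k/2$. With $\lambda=\sqrt k$, we have $B^*\le2\sqrt k$, and every schedule has $A(S)\ge\sqrt k$ or $B(S)\ge k/2$. Every schedule is then at least a factor $\sqrt k/4$ away from one of the optima. ∎

### A.2 Timetables and towers

The rest of the appendix concerns the classical setting. Here an assignment of tasks to processors and supersteps can be completed to a schedule exactly when each edge between tasks either leads to a later superstep, or stays within one processor and superstep. It suffices to save all results and load each input in the superstep before it is needed.

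A *timetable* gives each task $v$ a processor and an interval $[s(v),e(v))$ of length $\omega(v)$. Tasks on a processor run one after another, and $e(u)\le s(v)$ for each edge $(u,v)$ between tasks. Any schedule $S$ yields a timetable of makespan at most $A(S)$.

Conversely, a timetable of makespan $T$ yields a schedule with $A\le T$ and $B=W$. We go through the tasks in order of starting time, with ties respecting edges and processor orders. Each task gets one superstep to load its parents, and one to compute and save it.

Our lower bounds use the following DAGs. Fix an integer $K\ge2$ and $h$ distinct lengths from $\{1,K^{-1},K^{-2},\dots\}$. A *tower* has one *layer* for each of these lengths $\ell$. The layer consists of $1/\ell$ tasks of weight $\ell$, identified with the intervals $[(i-1)\ell,i\ell)$. There is an edge $(u,v)$ whenever $e(u)\le s(v)$, and a source is a parent of all tasks. A tower has total weight $h$, and its intervals form a timetable of makespan $1$ on $h$ processors.

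### A.3 Proof of Theorem 5.3

*Proof of (a).* Fix a timetable obtained from $S$. We may assume that all task weights are positive. Otherwise, add $\delta$ to each weight, keep the processor orders, and let $\delta\to0$; there are only finitely many assignments to processors and nonempty supersteps.

We prove the following by induction on $|U|$. If the intervals of a task set $U$ lie in $[x,y]$, then the subgraph induced by $U$ can be scheduled at synchronous cost at most $(\omega(U)+y-x)/2$. The empty set is trivial. Below, all tasks are from $U$.

*Choosing a cut.* Let $a$ be a longest task and let $\ell=\omega(a)$. The *candidates* are the tasks $v\ne a$ with $s(a)\le s(v)<e(a)$, together with a dummy of weight $0$ and starting time $s(a)$. Let $b$ be a candidate that maximizes $\omega(v)-s(v)$, and put $t=s(b)$. Then
$$\omega(b)\ge t-s(a),\qquad \omega(v)\le\omega(b)+s(v)-t\ \text{ for every candidate }v. \tag{2}$$

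Let $M_0$ be the set of tasks whose intervals contain $t$. It includes $a$, and it includes $b$ unless $b$ is the dummy. Let $v_1,\dots,v_k$ be the tasks with $t<s(v)<e(a)$, sorted by starting time. Define
$$M_j=M_0\cup\{v_1,\dots,v_j\},\qquad t_j=s(v_{j+1})\ \text{ for }j<k,\qquad t_k=e(a).$$

*Each $M_j$ fits into one superstep.* Let $F_0=\emptyset$. For $j\ge1$, let $F_j$ consist of $v_1,\dots,v_j$ and the tasks of $M_0$ that end by time $s(v_j)$. We execute $F_j$ on one processor in order of starting time, and give every other task of $M_j$ its own processor.

These other tasks have no parent in $M_j$, as they start by time $t$. They have no child in $M_j$, as they end after all tasks of $M_j$ have started. For $j\ge1$, their intervals and that of $v_j$ all contain $s(v_j)$, so $P$ processors suffice. For $j=0$, the same holds with the point $t$. Since $a\notin F_j$, the superstep costs
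$$c_j=\max\{\ell,\omega(F_j)\}.$$

Every task outside $M_j$ lies in $[x,t]$ or in $[t_j,y]$. We schedule the first group by induction, then $M_j$, and then the second group by induction. No edge leads backwards in this order. It therefore suffices to find a $j$ with
$$2c_j\le\omega(M_j)+t_j-t. \tag{3}$$

*Case 1: $\omega(F_k)\le\ell$.* Here $c_k=\ell$ and $\omega(M_k)\ge\ell+\omega(b)$. By (2), we also have $t_k-t\ge\ell-\omega(b)$. Thus (3) holds for $j=k$.

*Case 2: $\omega(F_k)>\ell$.* Let $j\ge1$ be minimal with $\omega(F_j)>\ell$, so that $c_{j-1}=\ell$ and $c_j=\omega(F_j)$. Put
$$d=s(v_j)-t,\qquad \rho=\omega(M_j)-\ell-\omega(F_j)\ge0.$$
If $b\in F_j$, then $\omega(b)\le d$. Otherwise $\omega(b)\le\rho$. In both cases, (2) gives $\omega(v_j)\le\rho+2d$.

Since $t_j-t\ge t_{j-1}-t=d$, the right-hand sides of (3) for $j-1$ and $j$ sum to at least
$$2\omega(M_j)-\omega(v_j)+2d\ \ge\ 2\ell+2\omega(F_j)\ =\ 2c_{j-1}+2c_j.$$
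Hence (3) holds for $j-1$ or for $j$, which completes the induction. The bound on $B^*$ follows from $W\le PA^*$. ∎

*Proof of (b).* Take one tower with $P$ layers, so that $W=P$ and $A^*=1$. Consider a superstep of cost $c$. Let $X$ be the set of tasks computed in it and in no earlier superstep. If $X$ is nonempty, let $v\in X$ have the latest starting time $s(v)$.

The tasks of $X$ that end by $s(v)$ are parents of $v$, and are not available from earlier supersteps. A processor that computes $v$ must compute all of them, so their total weight is at most $c$.

The remaining tasks of $X$ contain the point $s(v)$, so they belong to distinct layers. The longest has weight at most $c$, so their total weight is at most $cK/(K-1)$. Summing over the supersteps gives
$$P\le\left(2+\frac1{K-1}\right)B(S),$$
and we choose $K$ large enough. ∎

### A.4 Proof of Theorem 5.4

*Proof of (a).* Scale the weights so that $A^*=1$. Then $W\le P$, and every task has weight at most $1$. Let $\lambda=B^*$. If $\lambda\le\alpha$, a synchronous optimum suffices. Otherwise, put $d=\alpha-3$, so that $0<d<\lambda$.

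Execute a synchronous optimum, with barriers, on the time axis $[0,\lambda]$, and close this axis into a circle. A uniformly random arc of length $d$ contains the finishing time of a given task with probability $d/\lambda$. We can thus fix an arc in which tasks of total weight at least $Wd/\lambda$ finish.

The endpoints of the arc split $[0,\lambda]$ into at most three intervals. Group the tasks by the interval in which they finish. No edge leads to an earlier group, so we can schedule the groups one after another.

- For an interval of length $\ell$ inside the arc, we keep the assignment of the synchronous optimum. The tasks of the group run within a window of length $\ell+1$, so both costs of this piece are at most $\ell+1$.
- For an interval outside the arc, we restrict an optimal timetable to the group. This piece has asynchronous cost at most $1$, and its synchronous cost is the weight of the group.

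Both costs are subadditive under concatenation, and at most two intervals lie inside the arc. The resulting schedule has $A(S)\le d+3=\alpha$. Using $d+2<\lambda$, it also has
$$\frac{B(S)}{B^*}\le\frac{d+2}{\lambda}+\frac{P(\lambda-d)}{\lambda^2}\le1+\frac P{4d}\le\beta.\qquad∎$$

For part (b), we show that work which avoids barriers has to be done sequentially.

**Lemma A.1.** *Consider $k$ disjoint towers with $h$ layers each, where all $kh$ lengths are distinct. Every schedule in the classical setting satisfies*
$$\left(1+\frac4{K-1}\right)B(S)\ \ge\ k\,(h-A(S)).$$

*Proof.* Fix one tower, and call the tasks of its shortest length *fine*. All interval endpoints in the tower are multiples of this length. Let $b_\sigma$ be the last fine task computed in the first $\sigma$ supersteps. Let $f_\sigma=e(b_\sigma)$, and let $\gamma_\sigma$ be the asynchronous finishing time of $b_\sigma$. If there is no such task, put $f_\sigma=\gamma_\sigma=0$.

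A task $v$ of this tower that is computed in superstep $\sigma$ has $s(v)\le f_\sigma$. Indeed, either $s(v)=0$, or the fine task ending at $s(v)$ is a parent of $v$. It also has $e(v)\ge f_{\sigma-1}$, since otherwise it would be a parent of $b_{\sigma-1}$.

Call $v$ *inner* if $f_{\sigma-1}<s(v)$ and $e(v)<f_\sigma$, and *outer* otherwise. The closed interval of an outer task contains $f_{\sigma-1}$ or $f_\sigma$. Each layer therefore has at most four outer tasks in superstep $\sigma$.

*Inner tasks.* If superstep $\sigma$ has inner tasks, then $f_\sigma>f_{\sigma-1}$, so $b_\sigma$ is computed in it. The inner tasks are parents of $b_\sigma$, so they precede it on the same processor. They are also children of $b_{\sigma-1}$, if that task exists. Hence their total weight is at most $\gamma_\sigma-\gamma_{\sigma-1}$.

Since $\gamma_\sigma$ is non-decreasing in $\sigma$, the inner tasks of one tower have total weight at most $A(S)$. The outer tasks of all towers thus have total weight at least $k(h-A(S))$.

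*Outer tasks.* Consider the outer tasks of all towers in a superstep of cost $c$, and let $\ell\le c$ be their largest weight. Those of weight $\ell$ belong to one layer, so they are pairwise joined by edges. They are therefore on one processor, and have total weight at most $c$. The others have total weight at most
$$4\ell\left(K^{-1}+K^{-2}+\dots\right)\le\frac{4c}{K-1}.$$
Summing over the supersteps proves the lemma. ∎

*Proof of (b).* Let $h=\lceil2\alpha\rceil$ and $k=\lfloor P/h\rfloor$. The assumption gives $P\ge(2\alpha+1)(2\beta+1)>h(2\beta+1)$, so $k>2\beta$.

Take the DAG of Lemma A.1. Giving each layer its own processor shows that $A^*\le1$. Executing each tower on its own processor, in a single compute phase, shows that $B^*\le h$.

An $(\alpha,\beta)$-schedule would thus have $A(S)\le h/2$ and $B(S)\le\beta h$. Lemma A.1 would then give
$$\left(1+\frac4{K-1}\right)\beta\ge\frac k2,$$
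which is false for large enough $K$. ∎
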